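# Optimal Sample Complexity of Efficiently Learning a Single Non-monotonic Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu (2022) showed that gradient descent (GD) learns a smooth, possibly non-monotonic neuron from $\tilde O(d/q^2)$ Gaussian samples, where $q$ is the margin by which the linear part of the activation dominates. We determine how far any polynomial-time algorithm can improve on this. We show that $O(d/q)$ samples suffice. Conversely, if worst-case lattice problems are hard, then $d^{1-\eta}/q$ samples do not even yield a nontrivial correlation with the ground truth. This holds for every $\eta>0$, every polynomially small $q$, and any inverse-polynomial level of label noise. The hard activation is a frequency-modulated sine. Its population risk on the sphere has no bad local minimum, and $O(d\log d)$ samples determine the neuron. For this activation we also find the optimal error with its exact constant: no efficient algorithm asymptotically beats the direction of the gradient at zero. A binary version gives the same error curve with exactly noiseless labels.

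## 1 Introduction

A single neuron is the simplest model in which one can ask how the activation function affects learning. We observe $n$ independent samples
$$
x_i\sim\mathcal N(0,I_d),\qquad y_i=\sigma(w^*\cdot x_i)+\nu\xi_i,\qquad \xi_i\sim\mathcal N(0,1), \tag{1}
$$
and want to recover the unit vector $w^*$. The activation $\sigma$ is known, and $\nu$ is zero or very small.

Let $\hat\sigma_j$ be the Hermite coefficients of $\sigma$. Wu (2022) replaced the usual monotonicity assumption with the positivity of
$$
q_\sigma(s)=\hat\sigma_1^2-\sum_{j\ge1}2j\,\hat\sigma_{2j}^2s^{2j-1}.
$$
Write $\mathcal A_q$ for the class of activations with $|\sigma'|,|\sigma''|\le1$ and $q_\sigma(1/2)\ge q$. For this class, Wu (2022, Section 5) proves that Riemannian GD on the empirical risk reaches squared error $\tilde O(q^{-1}\sqrt{d/n})$. Hence $\tilde O(d/(q^2\varepsilon^4))$ samples give accuracy $\varepsilon$. Optimality is left open there.

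This guarantee draws its signal from the linear part of $\sigma$ alone. The nonlinear part is also a deterministic function of $w^*\cdot x$, and it can carry far more information. We show that efficient algorithms may be unable to use any of that information.

Our **main contributions** are the following. All lower bounds assume the hardness of continuous learning with errors (CLWE), which follows from the worst-case quantum hardness of lattice problems.

- We construct odd activations for which the best squared-sine error achievable in polynomial time is
$$
\frac{1+o(1)}{1+\alpha},\qquad \alpha=\frac{n\,\hat\sigma_1^2}{d\,\|\sigma\|^2}.
$$
The linear estimator $\sum_i y_ix_i$ attains it (Theorem 5). For the smooth example, the range of $n$ covered is optimal up to an arbitrarily small power of $d$.

- We deduce the optimal dependence on $q$ (Corollary 9). For $q=d^{-c}$ and constant accuracy, the sample sizes are as follows.

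| Learner | Samples |
|---|---|
| Riemannian GD on $\mathcal A_q$ (Wu, 2022) | $\tilde O(d/q^2)$ |
| An efficient learner for $\mathcal A_q$ | $O(d/q)$ |
| Every efficient learner, for one $\sigma\in\mathcal A_q$ | more than $d^{1-\eta}/q$ |
| Exhaustive search on $\mathcal A_q$ | $\tilde O(d/\sqrt q)$ |
| Exhaustive search for that same $\sigma$ | $O(d\log d)$ |

- Without smoothness, even an activation arbitrarily close to the identity in $L^2$ can make noiseless learning as hard as noisy linear regression (Theorem 10).

Two qualifications apply. Our activations depend on $d$, which Proposition 2 shows to be unavoidable in $\mathcal A_q$. Also, the lower bounds for smooth activations need noise $\nu\ge d^{-K}$, where $K$ is an arbitrary constant. Wu's guarantee tolerates such noise, since for $n\ge d$ it moves the empirical gradient by $O(\nu)$ uniformly. Our lower bounds for step activations hold at $\nu=0$.

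### 1.1 Related work

**Gaussian single-index models.** Damian et al. (2024) characterize the sample complexity of statistical query and low-degree algorithms through the generative exponent. They obtain polynomial gaps between computation and statistics when this exponent exceeds two. Our activations have $\hat\sigma_1\ne0$, so their exponent is one. In that case their Theorem 3.2 gives a bound of order $\sqrt d/\lambda_1^2$ for signal strength $\lambda_1^2\gtrsim d^{-1/2}$, which is never superlinear in $d$. Our bound has the full factor $d$, reaches every polynomial sample size, and applies to all efficient algorithms.

**Periodic neurons.** Shamir (2018) showed that gradient methods fail on rapidly oscillating periodic activations. Song et al. (2021) extended this to all efficient algorithms under CLWE and small adversarial noise, and Li et al. (2024) treated Gaussian noise. In these examples the linear part is negligible and no polynomial sample size suffices, so they do not limit Wu's guarantee. Song et al. also learn the cosine neuron by lattice reduction when the noise is exponentially small. For this reason we do not expect our smooth example to remain hard at $\nu=0$.

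**Computational sample complexity.** Decatur et al. (1999) obtained arbitrary polynomial sample gaps for concept classes built from cryptographic primitives. We know of no earlier result that determines the optimal polynomial-time error of a Gaussian neuron from a worst-case assumption.

**Techniques.** Rejection sampling on a CLWE phase is due to Bruna et al. (2021). Discrete Gaussians whose spacing varies with their offset were used for Massart halfspaces by Nasser and Tiegel (2022) and Diakonikolas et al. (2022). Splitting a Gaussian observation into independent parts is standard; see Brennan et al. (2018), and Brakerski and Döttling (2020) for its use with leaky LWE secrets. Our new step combines splitting with rejection sampling in such a way that rejected samples leak nothing.

## 2 Preliminaries

**Notation.** Limits are taken as $d\to\infty$. We write $\mathrm{negl}$ for a quantity of absolute value $d^{-\omega(1)}$, and "w.o.p." for "with probability $1-\mathrm{negl}$". The symbol $\lesssim$ hides absolute constants. Let $\varphi$ be the standard normal density, $\|\sigma\|^2=\int\sigma^2\varphi$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We have $q_\sigma(s)\le\hat\sigma_1^2$ for $s\ge0$, with equality when $\sigma$ is odd.

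Our loss $\ell(v,w)$ is the squared sine of the angle between $v$ and $w$. The function $\sqrt\ell$ satisfies the triangle inequality, and $\ell(v,w)=\min_c\|cv-w\|^2$ when $\|w\|=1$. In lower bounds, $w^*$ is uniform on $\mathbb S^{d-1}$.

For $\kappa\ge\log d$ and $p\in\{0,1,2\}$, Poisson summation gives, uniformly in $\psi$,
$$
\frac{2\pi}{\kappa}\sum_{j\in\mathbb Z}z_j^p\varphi(z_j)=\int z^p\varphi(z)\,dz+\mathrm{negl},\qquad z_j=\frac{\psi+2\pi j}{\kappa}. \tag{2}
$$
In particular, for $z\sim\mathcal N(0,1)$, the phase $\kappa z\in\mathbb T$ has density $1/(2\pi)+\mathrm{negl}$. The conditional mean of $z$ given this phase is negligible.

**Hardness assumption.** "Efficient" means randomized polynomial time, with polynomial advice allowed. As usual for CLWE, we describe algorithms in real arithmetic.

**Assumption 1 (CLWE).** Let $\gamma_0=\sqrt{8\pi k}$ and let $s$ be uniform on $\mathbb S^{k-1}$. For every constant $K>0$, efficient algorithms have advantage $k^{-\omega(1)}$ in distinguishing the following two sources of independent samples $(x,\psi)\in\mathbb R^k\times\mathbb T$. In both, $x\sim\mathcal N(0,I_k)$.

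- In the first, $\psi=\gamma_0\,s\cdot x+e$ with $e\sim\mathcal N(0,k^{-2K})$.
- In the second, $\psi$ is uniform and independent of $x$.

In the normalization of Bruna et al. (2021), this is CLWE with frequency $2\sqrt k$. They give a polynomial-time quantum reduction to it from approximating the worst-case lattice problems GapSVP and SIVP within a factor $\tilde O(k^{K+1})$.

## 3 General Upper Bounds

Let $g=\frac1n\sum_iy_ix_i$ be the classical linear estimator. When $\sigma(0)=0$, the gradient of the empirical risk at zero is $-\sigma'(0)g$.

**Proposition 1.** Let $V=\frac1n\mathbb E[y^2\|x\|^2]$. Then $\mathbb E\,\ell(g,w^*)\le(1+\hat\sigma_1^2/V)^{-1}$.

*Proof.* We have $\mathbb Eg=\hat\sigma_1w^*$, so $\mathbb E\|cg-w^*\|^2\le(1-c\hat\sigma_1)^2+c^2V$. Minimize over $c$. ∎

For Lipschitz activations this estimator can be iterated. The update is that of GLMtron (Kakade et al., 2011), followed by normalization.

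**Proposition 2.** Let $\sigma$ be $L$-Lipschitz with $\hat\sigma_1\neq0$, and let $N=\lceil8(d+2)L^2/\hat\sigma_1^2\rceil$. From $NT$ samples one can efficiently compute $\hat w$ with
$$
\mathbb E\|\hat w-w^*\|^2\le4\cdot2^{-T}+\nu^2/L^2 .
$$
In particular, $O((d/q)\log(2/\varepsilon))$ samples give accuracy $\varepsilon$ on $\mathcal A_q$ when $\nu\le\varepsilon/2$.

*Proof.* Given a unit vector $v$ and $N$ fresh samples, set
$$
v'=v+\frac1{N\hat\sigma_1}\sum_i\big(y_i-\sigma(v\cdot x_i)\big)x_i .
$$
Then $\mathbb Ev'=w^*$, and
$$
\mathbb E\|v'-w^*\|^2\le\frac{(d+2)L^2\|v-w^*\|^2+d\nu^2}{N\hat\sigma_1^2}.
$$
Normalizing $v'$ at most doubles its distance to $w^*$. The new mean squared error is therefore at most $\frac12\|v-w^*\|^2+\nu^2/(2L^2)$. Repeat $T$ times from any starting point. ∎

Fewer samples suffice if running time is ignored.

**Proposition 3.** Let $\sigma$ be $L$-Lipschitz. Suppose that
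$$
\mathbb P\{|\sigma(v\cdot x)-\sigma(w\cdot x)|\ge h\}\ge p
$$
for all unit vectors with $\|v-w\|\ge\varepsilon$, where $L,1/h,1/p\le d^{O(1)}$. If $\nu\le h/(6\sqrt d)$, then exhaustive search attains accuracy $\varepsilon$ w.o.p. from $O(p^{-1}d\log d)$ samples. For $\sigma\in\mathcal A_q$, one can take $h=\varepsilon\sqrt q/2$ and $p\gtrsim\sqrt q/\log(2/q)$.

*Proof.* Take a net of the sphere with mesh $h/(6L\sqrt d)$ and size $e^{O(d\log d)}$. Output a net point whose residuals are all at most $h/3$ in absolute value. W.o.p. the point nearest to $w^*$ qualifies and all noise terms are at most $h/6$. A point at distance at least $\varepsilon$ can then qualify only if the displayed event fails on every sample. This has probability at most $(1-p)^n$, and a union bound applies.

For the last claim, let $\Delta=v-w$, $G=\Delta\cdot x/\|\Delta\|$ and $D=(\sigma(v\cdot x)-\sigma(w\cdot x))/\|\Delta\|$. Then $|D|\le|G|$ and $|\mathbb E[DG]|=|\hat\sigma_1|\ge\sqrt q$. Hence $\mathbb E[G^2\mathbf 1\{|D|\ge\sqrt q/2\}]\ge\sqrt q/2$. The Gaussian tail of $G$ now gives the bound on $p$. ∎

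Thus no information-theoretic argument can show that $d/q$ samples are needed.

## 4 A Matching Lower Bound

### 4.1 A frequency-modulated activation

Fix a smooth odd function $\chi$ with $\chi(v)=v$ for $|v|\le1/4$, such that $|\chi|\le1/2$, $|\chi'|\le1$ and $\chi''$ is bounded. For a frequency $\gamma$ and a modulation depth $t$, let $\theta(z)$ be the unique real solution of
$$
\theta-\chi(tz)\cos\theta=\gamma z. \tag{3}
$$
Our two activations are
$$
\sigma_{\sin}(z)=\sin\theta(z),\qquad \sigma_{\rm sgn}(z)=\operatorname{sgn}(\sin\theta(z)).
$$

**Assumption 2.** The parameters $n$, $\gamma$ and $1/t$ are at most polynomial in $d$. For a constant $\eta\in(0,1]$,
$$
0<t\le\frac1{\log d},\qquad \gamma\ge d^{\eta}\sqrt{1+nt^2/d}.
$$

**Lemma 4.** Under Assumption 2, the following hold for large $d$.

1. Both activations are odd. Moreover, $|\sigma_{\sin}'|\le3\gamma$ and $|\sigma_{\sin}''|\le C_0\gamma^2$ for an absolute constant $C_0\ge3$.
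2. For measurable $F:\mathbb T\to[-1,1]$ and $p\in\{0,1\}$,
$$
\mathbb E[z^pF(\theta(z))]=\frac1{2\pi}\int_{\mathbb T}(t\sin\psi)^pF(\psi)\,d\psi+\mathrm{negl}.
$$
Up to negligible terms, $(\hat\sigma_1,\|\sigma\|^2)$ therefore equals $(t/2,1/2)$ for $\sigma_{\sin}$ and $(2t/\pi,1)$ for $\sigma_{\rm sgn}$.
3. There is an absolute constant $c_0>0$ such that, for all unit vectors $v,w$,
$$
\mathbb P\{|\sigma_{\sin}(v\cdot x)-\sigma_{\sin}(w\cdot x)|\ge c_0\|v-w\|\}\ge c_0 .
$$

The proof is in Appendix A.1. By part 3 and Proposition 3, exhaustive search learns $\sigma_{\sin}$ to any inverse-polynomial accuracy $\varepsilon$ from $O(d\log d)$ samples, provided $\nu\le\varepsilon/d$.

### 4.2 The optimal error of efficient learners

**Theorem 5.** Suppose that Assumptions 1 and 2 hold. Take either $\sigma=\sigma_{\sin}$ with $d^{-O(1)}\le\nu=o(1)$, or $\sigma=\sigma_{\rm sgn}$ with $\nu=0$. Let $\alpha=n\hat\sigma_1^2/(d\|\sigma\|^2)$. Then every efficient learner $\hat w$ satisfies
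$$
\mathbb E\,\ell(\hat w,w^*)\ge\frac{1-o(1)}{1+\alpha},
\qquad\text{whereas}\qquad
\mathbb E\,\ell(g,w^*)\le\frac{1+o(1)}{1+\alpha}.
$$

**Intuition.** Outside the far Gaussian tail, (3) reads $\theta=(\gamma+t\cos\theta)z$. The wave lingers at its crests when $z>0$ and at its troughs when $z<0$, which creates a linear part. Yet each value of $\theta$ modulo $2\pi$ is taken on an arithmetic progression, and CLWE hides such progressions.

The difficulty is that the linear part does reveal $w^*$, so a reduction must produce correct correlations with a vector it does not know. We give the reduction a noisy copy of $w^*$, slightly more accurate than anything the learner can extract. The CLWE secret is placed in the remaining error.

The proof has three ingredients. A *$\delta$-hint* is a vector $m\sim\mathcal N(w^*,(\delta^2/d)I_d)$. A *phase oracle* receives a frequency $\kappa\in[\gamma-1,\gamma+1]$ and a partition of $\mathbb T$ into polynomially many arcs. It returns a fresh $x\sim\mathcal N(0,I_d)$ and the arc containing a phase $\psi$. The *planted* oracle uses $\psi=\kappa\,w^*\cdot x$. The *null* oracle uses an independent uniform $\psi$.

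**Lemma 6.** Suppose that Assumption 1 holds, that $\delta\le1/\log^2d$, and that $d^\eta/\log^2d\le\gamma\delta\le d^{O(1)}$ for a constant $\eta\in(0,1]$. An efficient algorithm holding a $\delta$-hint has negligible advantage in distinguishing the two oracles.

A *channel* draws $y$ from a positive density $p(y\mid z)$ that is smooth in $z=w^*\cdot x$. Its Fisher information is $I=\mathbb E[(\partial_z\log p(y\mid z))^2]$, where $z\sim\mathcal N(0,1)$. The channels used below are Gaussian or have uniformly bounded scores.

**Proposition 7.** In the setting of Theorem 5, let $\delta=(1+nt^2/d)^{-1/2}/\log^2d$. There is an efficient procedure that takes a $\delta$-hint and a phase oracle and outputs $n$ labeled samples. Conditionally on $w^*$, its output has the following properties.

1. With the planted oracle, it is within total variation $O(1/(nd))$ of model (1).
2. With the null oracle, it is within negligible total variation of $n$ independent samples with Gaussian inputs from a channel with $I\le(1+o(1))\hat\sigma_1^2/\|\sigma\|^2$, with $\mathcal N(0,\nu^2)$ noise then added to the labels.

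These two statements are proved in Appendices A.2 and A.3. The third ingredient is a spherical form of the van Trees inequality (Gill and Levit, 1995).

**Lemma 8.** Given $n$ samples from a channel with Fisher information $I$, every estimator satisfies
$$
\mathbb E\,\ell(\hat w,w^*)\ge\frac{1-2/d}{1+nI/d}.
$$

*Proof.* Write $w=w^*$, take $\|\hat w\|=1$, and let $r=\hat w\cdot w$ and $R=\mathbb Er^2$. Let $S$ be the spherical gradient of the log-likelihood at $w$. It is a sum of $n$ independent centered terms. Since $(I_d-ww^\top)x$ is independent of $(z,y)$, we have $\mathbb E\|S\|^2=n(d-1)I$.

For fixed data, the tangent field $W(w)=r(I_d-ww^\top)\hat w$ has divergence $1-dr^2$. Also $\mathbb E\|W\|^2=\mathbb E[r^2(1-r^2)]\le R(1-R)$. Integration by parts on the sphere gives
$$
dR-1=\mathbb E[W\cdot S]\le\sqrt{R(1-R)\,ndI}.
$$
If $R\le1/d$, the claim is immediate. Otherwise, squaring yields $R-2/d\le(1-R)nI/d$, which rearranges to the claim. ∎

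*Proof of Theorem 5.* Since $|\sigma|\le1$ and $\|\sigma\|^2\gtrsim1$, we have $\mathbb E[y^2\|x\|^2]=(1+o(1))d\|\sigma\|^2$. Proposition 1 gives the upper bound.

Let $\mathcal E$ be the expected loss of an efficient learner in model (1). Run this learner on the output of Proposition 7, and let $m$ be the hint. We have $\mathbb E\,\ell(m,w^*)\le\mathbb E\|m-w^*\|^2=\delta^2$. The triangle inequality, Proposition 7 and Lemma 8 give
$$
\sqrt{\mathbb E_{\rm planted}\,\ell(\hat w,m)}\le\sqrt{\mathcal E+O(1/(nd))}+\delta,
\qquad
\sqrt{\mathbb E_{\rm null}\,\ell(\hat w,m)}\ge\frac{1-o(1)}{\sqrt{1+\alpha}}-\delta .
$$
A distinguisher can output 1 with probability $\ell(\hat w,m)$. By Lemma 6, the two expectations therefore differ negligibly. Since $\alpha\lesssim nt^2/d$, both $\delta^2$ and $1/(nd)$ are $o(1/(1+\alpha))$. The lower bound follows. ∎

**Optimality.** Assumption 2 permits $n$ up to order $d^{1-2\eta}\gamma^2/t^2$, for arbitrarily small $\eta$. For $\sigma_{\sin}$, Proposition 2 halves the squared error with every $O(d\gamma^2/t^2)$ samples, until it reaches the noise level. The range of $n$ in Theorem 5 thus cannot be extended beyond $d\gamma^2/t^2$ by any power of $d$ when $\nu$ is sufficiently small.

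### 4.3 Relationship with existing positive results

**Corollary 9.** Suppose that Assumption 1 holds. Fix constants $c,\eta,K>0$, and let $q=d^{-c}$ and $\nu=d^{-K}$. There is an odd activation $\sigma\in\mathcal A_q$ such that every efficient learner using $n\le d^{1-\eta}/q$ samples and returning a unit vector $\hat w$ has
$$
\mathbb E(\hat w\cdot w^*)^2=o(1).
$$
For the same activation, exhaustive search attains any accuracy $\varepsilon\ge d\nu/\sqrt q$ from $O(d\log d)$ samples.

*Proof.* We may decrease $\eta$ so that $\eta<\min(c,1)$. Set
$$
\gamma=d^{\eta/5},\qquad t=3C_0\gamma^2\sqrt q,\qquad \sigma=\frac{\sigma_{\sin}}{C_0\gamma^2}.
$$
Then $t\le1/\log d$ for large $d$, and $nt^2/d\lesssim d^{-\eta/5}$. So Assumption 2 holds with $\eta/6$ in place of $\eta$, and $\alpha\to0$. By Lemma 4, $|\sigma'|,|\sigma''|\le1$ and $q_\sigma(1/2)=\hat\sigma_1^2\ge q$.

Rescaling the labels turns this model into $\sigma_{\sin}$ with noise $C_0\gamma^2\nu\ge\nu$. Additional noise cannot help, because a learner could add it itself. Theorem 5 therefore gives $\mathbb E\,\ell(\hat w,w^*)\to1$. The last claim follows from Proposition 3 and Lemma 4, since $C_0\gamma^2\nu\le\nu/\sqrt q\le\varepsilon/d$. ∎

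This activation also satisfies Wu's strongest landscape condition, $q_\sigma(1)>0$. Its population risk on the sphere therefore has only two critical points: the minimum $w^*$ and the maximum $-w^*$.

## 5 Activations Close to the Identity

The activations of Section 4 have most of their energy at high frequencies. We now let the linear part carry almost all of it. Wu's population result requires only $\sigma\in L^2(\varphi)$, and we work in that generality.

Let $\Phi$ be the standard normal distribution function. Define $H:\mathbb T\to\mathbb R$ by $H(\psi)=\Phi^{-1}(\frac12+\frac\psi{2\pi})$ for $|\psi|<\pi$, and $H(\pi)=0$. Fix $a>0$, and let $[\cdot]$ round to the nearest multiple of $a/d$, with ties going toward zero. Set
$$
\sigma_a(z)=[z+aH(\gamma z)],\qquad\gamma=d^{\log d}.
$$

**Theorem 10.** The activation $\sigma_a$ is odd, with $\|\sigma_a-\mathrm{id}\|=a+o(1)$ and $q_{\sigma_a}(1)=1+o(1)$. Under Assumption 1, every efficient learner given $n\le d^{O(1)}$ exactly noiseless samples satisfies
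$$
\mathbb E\,\ell(\hat w,w^*)\ge\frac{1-o(1)}{1+n/(a^2d)}.
$$

The proof is in Appendix B. For $n\gg d$, the bound is asymptotic to $a^2d/n$. This is the error of least squares under independent Gaussian noise of variance $a^2$. A dominating linear part therefore does not by itself give the logarithmic dependence on accuracy in Proposition 2.

## 6 Conclusion

Under a worst-case lattice assumption, the sample complexity of efficiently learning the class $\mathcal A_q$ with polynomially small noise is $d^{1-o(1)}/q$. The bound $\tilde O(d/q^2)$ can thus be improved by one factor of $q$ and essentially no further, although $\tilde O(d/\sqrt q)$ samples always suffice statistically. Our upper bound uses a modified gradient iteration. It remains open whether GD on the squared loss attains $\tilde O(d/q)$ on the whole class.

## References

- Z. Brakerski and N. Döttling. Hardness of LWE on general entropic distributions. EUROCRYPT, 2020.
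- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021. arXiv:2005.09595.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024. arXiv:2403.05529.
- S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. SIAM Journal on Computing, 1999.
- I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- S. Kakade, A. T. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
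- S. Li, I. Zadik and M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.
- R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.
- O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021. arXiv:2106.10744.
- L. Wu. Learning a single neuron for non-monotonic activation functions. AISTATS, 2022. arXiv:2202.08064.

## A Proofs for Section 4

Throughout, $\kappa(\psi)=\gamma+t\cos\psi$.

### A.1 Proof of Lemma 4

**Part 1.** The left side of (3) has $\theta$-derivative $1+\chi(tz)\sin\theta\in[1/2,3/2]$. So $\theta(z)$ is well defined and smooth. Equation (3) is invariant under $(z,\theta)\mapsto(-z,-\theta)$, so $\theta$ is odd. Differentiating gives
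$$
\theta'=\frac{\gamma+t\chi'(tz)\cos\theta}{1+\chi(tz)\sin\theta}\in[\gamma/3,\,3\gamma].
$$
Differentiating again gives $|\theta''|\lesssim\gamma^2$. The bounds on $\sigma_{\sin}$ follow.

**Part 2.** For $|tz|\le1/4$, equation (3) is equivalent to $z=\theta/\kappa(\theta)$, and
$$
dz=\kappa(\theta)^{-1}(1+tz\sin\theta)\,d\theta .
$$
Write $\theta=\psi+2\pi j$ and $z_j=(\psi+2\pi j)/\kappa(\psi)$. The region $|tz|\le1/4$ contributes
$$
\int_0^{2\pi}\frac{F(\psi)}{\kappa(\psi)}\sum_{j:\,|tz_j|\le1/4}z_j^p\,(1+tz_j\sin\psi)\,\varphi(z_j)\,d\psi
$$
to the expectation. Since $1/t\ge\log d$, the complementary region and the omitted indices $j$ contribute negligibly. Now apply (2).

**Part 3.** Let $D=\sigma_{\sin}(v\cdot x)-\sigma_{\sin}(w\cdot x)$ and $M=\min(1,\gamma\|v-w\|)$. Part 1 gives $\mathbb ED^4\lesssim M^4$. The Hermite expansion of the risk (Wu, 2022, Section 4.2) gives
$$
\mathbb ED^2=2\big(f(1)-f(1-h)\big),\qquad f(r)=\sum_j\hat\sigma_j^2r^j,\qquad h=\tfrac12\|v-w\|^2 .
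$$
By parts 1 and 2,
$$
f'(1)=\|\sigma_{\sin}'\|^2\ge(\gamma/3)^2\,\mathbb E\cos^2\theta(z)\gtrsim\gamma^2,\qquad f''(1)=\|\sigma_{\sin}''\|^2\lesssim\gamma^4 .
$$
Hence, for $h$ below a small constant multiple of $\gamma^{-2}$,
$$
f(1)-f(1-h)\ge hf'(1)-h^2f''(1)/2\gtrsim h\gamma^2 .
$$
Because $\sigma_{\sin}$ is odd, $f$ is increasing on $[-1,1]$. Thus $\mathbb ED^2\gtrsim M^2$ for all $v,w$. Apply the Paley–Zygmund inequality to $D^2$, and use $M\ge\|v-w\|/2$. ∎

### A.2 Proof of Lemma 6

Let $k=\lfloor d^{\eta/2}\rfloor$. We build the hint and the oracle from a $k$-dimensional CLWE source with secret $s$.

**The hint.** Draw a uniform unit vector $w'$ and a $\delta$-hint $m$ for it. Put $\bar m=m/\|m\|$, $r=w'\cdot\bar m$ and $\rho=\sqrt{1-r^2}$. Gaussian concentration gives $\rho\in[\delta/2,2\delta]$ w.o.p. Draw a uniformly random linear isometry $U:\mathbb R^k\to m^\perp$, and define
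$$
w^*=r\bar m+\rho\,Us .
$$
Given $(m,r)$, both $w'$ and $w^*$ are uniform on $\{w\in\mathbb S^{d-1}:w\cdot\bar m=r\}$. So $(w^*,m)$ has the required law. The reduction knows $m,r,\rho,U$, but not $s$.

**Changing the frequency.** On a request $\kappa$, put $\omega=\kappa\rho$. Then $\omega\gtrsim d^\eta/\log^2d$, which exceeds $k\gamma_0\lesssim d^{3\eta/4}$ for large $d$. Let
$$
j=\lceil\omega/\gamma_0\rceil\le d^{O(1)},\qquad\lambda=j\gamma_0/\omega\in[1,1+1/k].
$$
Take a CLWE sample $(x_0,\psi_0)$ and set $x_1=\lambda x_0$. Keep it with probability $\exp(-(1-\lambda^{-2})\|x_1\|^2/2)$, and otherwise try again. Each trial succeeds with probability $\lambda^{-k}\ge1/3$, and the retained $x_1$ is $\mathcal N(0,I_k)$. For the first CLWE source, $j\psi_0=\omega\,s\cdot x_1+je$. For the second, $j\psi_0$ is uniform and independent of $x_1$.

**The answer.** With a fresh $x_2\sim\mathcal N(0,I_d)$, set
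$$
x=Ux_1+(I_d-UU^\top)x_2,\qquad\psi=j\psi_0+\kappa r\,\bar m\cdot x .
$$
Return $x$ and the arc containing $\psi$. Conditionally on $(m,r,U,s)$, the vector $x$ is standard Gaussian. The second CLWE source therefore yields the null oracle. The first yields $\psi=\kappa\,w^*\cdot x+je$.

By (2), the phase $\kappa\,w^*\cdot x$ has density at most 1. For a partition into $M$ arcs, the error $je$ changes the answer with probability $O(Mjk^{-K})$. Summing over all requests, the advantage of the given algorithm is at most
$$
d^{O(1)}k^{-K}+\mathrm{negl},
$$
where the exponent $O(1)$ does not depend on $K$. Since $K$ is arbitrary, the advantage is negligible. ∎

### A.3 Proof of Proposition 7

Put $\tau^2=\delta^2/d$ and $a=1/(t\log d)$. Then
$$
\frac{\tau^2(n+d)}{a^2}=\frac{t^2(n+d)}{(d+nt^2)\log^2d}\le\frac1{\log^2d}. \tag{4}
$$
Let $b=\nu/(n^2d)$ for $\sigma_{\sin}$, and $b=1/(n^2d)$ for $\sigma_{\rm sgn}$. In both cases $1/b$ is polynomial in $d$. We condition on $w^*$ throughout and write $z=w^*\cdot x$.

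**Splitting a hint.** Suppose $m\sim\mathcal N(w^*,\Sigma)$, and fix $x$ with $v=a^2-x^\top\Sigma x>0$. Draw an independent $\zeta\sim\mathcal N(0,v)$ and set
$$
u=m\cdot x+\zeta,\qquad m'=m-\frac{\zeta}{v}\Sigma x,\qquad \Sigma'=\Sigma+\frac{\Sigma xx^\top\Sigma}{v}. \tag{5}
$$
Then $\operatorname{Cov}(m',u)=\Sigma x-\Sigma x=0$. So $u\sim\mathcal N(z,a^2)$ and $m'\sim\mathcal N(w^*,\Sigma')$ are independent. By the Sherman–Morrison formula,
$$
(\Sigma')^{-1}=\Sigma^{-1}-xx^\top/a^2. \tag{6}
$$

**The procedure.** The state $(m,\Sigma)$ starts at the given hint and $\tau^2I_d$. Each of $n$ rounds repeats the following attempt until one is accepted.

1. Draw $\Theta$ uniformly from $\mathbb T$. Query the oracle at frequency $\kappa(\Theta)$ to obtain $x$ and the bit $B=\mathbf 1\{\psi\in[\Theta-b,\Theta+b]\}$.
2. Compute $(u,m',\Sigma')$ by (5). Reject if $v\le0$.
3. Accept with probability $\frac12B\,(1+\chi(tu)\sin\Theta)$.

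A rejection leaves the state unchanged. On acceptance, record $(x,\Theta)$ and replace the state by $(m',\Sigma')$. The output sample is $(x,\sin\Theta+\nu\xi)$ or $(x,\operatorname{sgn}\sin\Theta)$, according to the activation. The procedure aborts if $\|\Sigma\|_{\rm op}>2\tau^2$ or if a round takes more than $d/b$ attempts.

**Two target laws.** Define
$$
\bar\chi(z)=\mathbb E_\xi\,\chi(tz+ta\xi),\qquad G_z(\Theta)=\Theta-\chi(tz)\cos\Theta-\gamma z\in\mathbb T .
$$
The map $G_z$ is a diffeomorphism of $\mathbb T$. It has derivative $1+\chi(tz)\sin\Theta\ge1/2$ and vanishes at $\theta(z)$. Let $P_0$ and $P_1$ be the laws of $(x,\Theta)$ under which $x$ is standard Gaussian and $\Theta$ has conditional density
$$
\frac{1+\bar\chi(z)\sin\Theta}{2\pi}
\qquad\text{and}\qquad
\frac{1+\chi(tz)\sin\Theta}{2b}\,\mathbf 1\{G_z(\Theta)\in[-b,b]\},
$$
respectively. The second density integrates to one by the change of variables $G_z$. Write $P=P_0$ for the null oracle and $P=P_1$ for the planted oracle.

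In Steps 1 and 2, assume that $\|\Sigma\|_{\rm op}\le2\tau^2$ and $m\sim\mathcal N(w^*,\Sigma)$. All error terms are uniform in such $\Sigma$. Let $Q$ be the law of $(x,\Theta,m')$ under which $(x,\Theta)\sim P$ and, conditionally, $m'\sim\mathcal N(w^*,\Sigma')$. By (4), $v>0$ w.o.p., so $Q$ may be defined arbitrarily when $v\le0$.

**Step 1: one attempt.** Given $(x,\Theta,B)$, acceptance depends on $m$ only through $u$, which is independent of $m'$. The conditional acceptance probability is therefore $\frac12B(1+\bar\chi(z)\sin\Theta)$. Upon acceptance, $m'$ still has law $\mathcal N(w^*,\Sigma')$.

For the null oracle, $B$ is an independent bit with mean $b/\pi$.

For the planted oracle, $|tz|\le1/8$ w.o.p. On this event, $B=\mathbf 1\{G_z(\Theta)\in[-b,b]\}$. Since $ta=1/\log d$, we also have $\bar\chi(z)=tz+\mathrm{negl}=\chi(tz)+\mathrm{negl}$ there.

In both cases, the law of $(x,\Theta,m')$ restricted to acceptance is within negligible total variation of the measure $\frac b{2\pi}Q$.

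**Step 2: repeated attempts.** Rejected attempts reuse $m$, so we must check that repetition does not bias its law. Let $A(m)$ be the acceptance probability given $m$. W.o.p. $\|m\|\le2$.

For such $m$, the variable $t\,m\cdot x$ is centered Gaussian with standard deviation at most $2/\log d$. The same holds for $t\zeta$ conditionally on $x$. So replacing $\chi(tu)$ by $tu$ changes $A(m)$ negligibly. Since $\zeta$ is conditionally centered,
$$
A(m)=\tfrac12\,\mathbb EB+\tfrac t2\,\mathbb E[B\sin\Theta\;m\cdot x]+\mathrm{negl}.
$$
The first term is $b/(2\pi)+\mathrm{negl}$ for both oracles, by (2). The second expectation is zero for the null oracle. For the planted oracle, it equals $(m\cdot w^*)\,\mathbb E[Bz\sin\Theta]$. Given $\Theta$, the bit $B$ is a function of the phase $\kappa(\Theta)z$, so this expectation is negligible by (2). Hence
$$
A(m)=\frac b{2\pi}(1+\mathrm{negl})\qquad\text{whenever }\|m\|\le2 .
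$$

Repeating until acceptance divides the joint law of $m$ and an accepted attempt by $A(m)$. Together with Step 1, this shows that the result of a round is within negligible total variation of $Q$. The round also ends within $d/b$ attempts w.o.p.

**Step 3: all rounds.** Consider the ideal process in which every round has law exactly $Q$. Its recorded pairs are independent with law $P$. Given the first $i$ pairs, its hint has law $\mathcal N(w^*,\Sigma_i)$, where by (6)
$$
\Sigma_i^{-1}=\tau^{-2}I_d-a^{-2}\sum_{j\le i}x_jx_j^\top .
$$
The inputs are independent standard Gaussians, so $\|\sum_{j\le n}x_jx_j^\top\|_{\rm op}\le9(n+d)$ w.o.p. By (4), we then have $0\prec\Sigma_i\preceq2\tau^2I_d$ for all $i\le n$. Steps 1 and 2 thus apply in every round. By induction, the actual recorded pairs are within total variation $n\cdot\mathrm{negl}=\mathrm{negl}$ of $P^{\otimes n}$.

**Step 4: planted labels.** Under $P_1$, the distance in $\mathbb T$ from $\Theta$ to $\theta(z)$ is at most $2b$.

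For $\sigma_{\sin}$, the laws of $\sin\Theta+\nu\xi$ and $\sin\theta(z)+\nu\xi$ given $x$ differ by at most $2b/\nu$ in total variation.

For $\sigma_{\rm sgn}$, the labels agree unless $\theta(z)$ lies within $2b$ of $\pi\mathbb Z$. By Lemma 4, this has probability $O(b)+\mathrm{negl}$.

Summing over the $n$ samples proves the first claim.

**Step 5: null labels.** Let $y=\sin\Theta$ or $y=\operatorname{sgn}\sin\Theta$, and let $\mu$ be the law of $y$ when $\Theta$ is uniform. Under $P_0$, the density of $y$ with respect to $\mu$ is
$$
p(y\mid z)=1+c\,\bar\chi(z)\,y,
$$
where $c=1$ or $c=2/\pi$, respectively. The function $\bar\chi$ is odd, $t$-Lipschitz and bounded by $1/2$. Hence
$$
I=\mathbb E_z\int\frac{c^2\bar\chi'(z)^2y^2}{1+c\bar\chi(z)y}\,d\mu(y)\le(1+2t)\,c^2t^2\int y^2\,d\mu .
$$
The right side is $(1+2t)\,t^2/2$ for $\sigma_{\sin}$ and $(1+2t)\,4t^2/\pi^2$ for $\sigma_{\rm sgn}$. By Lemma 4, each equals $(1+o(1))\hat\sigma_1^2/\|\sigma\|^2$. ∎

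## B Proof of Theorem 10

Oddness is immediate. The function $H$ maps the uniform law on $\mathbb T$ to $\mathcal N(0,1)$. By (2), $\mathbb EH(\gamma z)^2=1+\mathrm{negl}$ and $\mathbb E[zH(\gamma z)]=\mathrm{negl}$. Rounding changes values by at most $a/d$. This proves the first sentence of the theorem.

Apply Lemma 6 with $\eta=1$ and $\delta=d/\gamma$, which is negligible. To produce one sample, query the oracle at frequency $\gamma$ with $M$ equal arcs. Draw $\psi'$ uniformly from the returned arc, and output
$$
\big(x,\;[m\cdot x+aH(\psi')]\big).
$$

**Null oracle.** Here $H(\psi')$ is an independent standard Gaussian, and $(m-w^*)\cdot x$ is negligible w.o.p. The data are therefore within negligible total variation of rounded samples from the channel $y=z+a\xi$. This channel has $I=1/a^2$.

**Planted oracle.** On the quantile range $[p,1-p]$, we have $H'\lesssim1/p$. Take $p=M^{-1/2}$. Except with probability $O(M^{-1/2})$, the simulated value before rounding differs from $Y=z+aH(\gamma z)$ by $O(M^{-1/2})$.

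By (2), conditionally on the phase $\gamma z$, the variable $z$ lies in any interval of length $h$ with probability at most $h+2\pi/\gamma$. The same bound therefore holds for $Y$. W.o.p. $|Y|\le d$, and this range contains $O(d^2/a)$ rounding boundaries. So the simulated label equals $\sigma_a(z)$ except with probability $d^{O(1)}M^{-1/2}$. A sufficiently large polynomial $M$ makes the total error over $n$ samples at most $1/(nd)$.

The argument that proved Theorem 5 now applies with $\alpha=n/(a^2d)$ and gives the stated bound. ∎
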